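# Traveling Waves Are the Only Obstruction to Identifying the Periodic Kuramoto–Sivashinsky Equation in Weak-form Libraries of Order at Most Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for weak-form sparse identification of nonlinear dynamics (WSINDy) assume that the library, evaluated on the observed solution, has full rank. This paper determines when that assumption holds for the one-dimensional periodic Kuramoto–Sivashinsky equation, with or without dispersion. The library may contain spatial derivatives up to order five of monomials of any degree, together with trigonometric terms. For constant coefficients, we prove that every solution other than a traveling wave gives a library of full rank at all but isolated times. A bounded solution is persistently exciting if and only if its $\omega$-limit set contains no traveling wave. We deduce that online hard thresholding finds the exact support in finitely many steps on bounded solutions that do not linger near traveling waves. This last result needs a fine discretization, a small fixed stepsize and threshold, small data errors and slow drift. The proofs rest on an analysis of the complex singularities of solutions.

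## 1. Context and Motivations

Sparse regression over a library of candidate terms is a standard way to learn differential equations from data [4, 16]. The weak-form method WSINDy [11] replaces numerical differentiation by integration against test functions. Messenger, Dall'Anese and Bortz [13] gave an online version, which takes one hard-thresholded gradient step for each incoming snapshot. It identifies the chaotic Kuramoto–Sivashinsky (KS) equation from a single noisy trajectory, and in their experiments it finds the correct terms after finitely many steps.

The theory for these methods starts from a rank condition. The regret bound of [13] assumes a uniform lower bound on the smallest singular value of the library matrix. The consistency theory of [12] assumes full rank and singles this out as its most restrictive hypothesis. The condition is a property of the observed solution, which the user seldom controls, and it can fail. For example, a single soliton also solves an advection equation [16].

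Several works address identifiability from one trajectory. He, Zhao and Zhong [10] analyze linear evolution equations, and Scholl et al. [17] give general criteria for uniqueness. Shumaylov et al. [18] prove identifiability for ordinary differential equations (ODEs) with attractors of large enough dimension. Boullé et al. [3] prove that either no input identifies an analytic system or almost every Gaussian input does. These results do not say which solutions of a given nonlinear partial differential equation (PDE) are degenerate. Genericity is also insufficient online, because a dissipative flow carries all initial data toward a compact attractor, which is itself a negligible set. To our knowledge, the degenerate solutions have not been determined for any chaotic PDE.

We determine them for the periodic KS equation in one dimension, in the weak-form libraries of order at most five defined in Section 2.

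1. With constant coefficients, a solution is either a traveling wave or has a full-rank library at all but isolated times (Theorem 1). Nothing is assumed about the initial data, the period or the presence of chaos.
2. For bounded solutions with constant or slowly varying coefficients, the library is uniformly exciting on every time window in which the solution departs from a traveling wave by a fixed amount (Theorem 2).
3. If every window of a fixed length contains such a departure, the iteration of [13] with fixed small parameters and accurate enough data recovers the exact support from any initial guess (Theorem 3).

The proof continues the solution to complex values of $x$ and compares the equation with a hypothetical second one near a singularity. The triple pole of KS and its exponents are known from formal Painlevé analysis [6, 19, 21]. Eremenko [7] used the uniqueness of its Laurent series to classify meromorphic traveling waves. Here the solution depends on time and is not assumed meromorphic, so we must first prove that singularities of this strength exist. For that we adapt the doubling method of [15]. In the language of symmetry analysis, Theorem 1 classifies the solutions subject to a family of differential constraints [8], without assuming that the constraint itself is preserved by the flow.

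### 1.1. Notation

Vectors and matrices are bold, and $\mathbb T=\mathbb R/L\mathbb Z$. Both $\partial$ and a prime denote differentiation in the real or complex space variable. A dot denotes the time derivative of a coefficient. We write $\mathbb H=\{\operatorname{Im}\zeta<0\}$. The constant $C$ may change from line to line.

## 2. Problem Formulation

We consider real classical solutions on $\mathbb T$ of
$$u_t=a_1u_x+a_2u_{xx}+a_3u_{xxx}+a_4u_{xxxx}+a_5(u^2)_x,\qquad a_4<0,\quad a_5\ne0. \tag{2.1}$$
Coefficient vectors with $a_4<0$ and $a_5\neq0$ are called admissible. The KS equation has $a_1=a_3=0$ and $a_2=a_4=a_5=-1$. The coefficients are constant in Section 3 and may drift in Section 4.

A *library* $\Theta=(\Theta_i)$ is any finite list of distinct terms chosen from
$$1;\qquad \partial^k(u^j)\quad(0\le k\le5,\ j\ge1);\qquad \partial^k\cos(\omega u),\ \partial^k\sin(\omega u)\quad(k\ge0,\ \omega>0),$$
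that includes the five terms of (2.1). The equation then reads $u_t=\mathbf w^\star\cdot\Theta[u]$. The Gram matrix of the snapshot at time $t$ is
$$\boldsymbol\Sigma_{i\ell}(t)=\int_{\mathbb T}\Theta_i[u]\,\Theta_\ell[u]\,dx .$$

A *traveling wave* is a solution $u=\varphi(x-ct)$. This includes steady states and constants. Such a solution satisfies $\mathbf w^\star\cdot\Theta[u]+cu_x=0$, so $\boldsymbol\Sigma(t)$ is singular at all times. We measure departure from this behavior by the *defect*
$$\operatorname{def}(t)=\min_{c\in\mathbb R}\|u_t(\cdot,t)+cu_x(\cdot,t)\|_{L^2(\mathbb T)}.$$

> **Problem.** Find all solutions for which $\boldsymbol\Sigma(t)$ is singular on a time interval. Decide which solutions excite the library uniformly in time, and whether online WSINDy then recovers $\mathbf w^\star$.

## 3. Batch Identifiability

After rescaling $t$ and $u$, we may write (2.1) as
$$u_t=F[u]:=A(\partial)u-(u^2)',\qquad A(z)=a_1z+a_2z^2+a_3z^3-z^4. \tag{3.1}$$
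Solutions on $(0,T)$ are jointly real analytic (Lemma A.1). By uniqueness and analyticity, a solution that satisfies $u_t+cu_x=0$ at one time is a traveling wave.

The first lemma shows that every nonconstant solution has complex singularities of order exactly three.

**Lemma 3.1.** *Let $u$ be a nonconstant solution of (3.1). Let $J=[t_c-r,t_c+r]\subset(0,T)$ and $\chi(t)=1-(t-t_c)^2/r^2$. There are $\theta,C\in(0,\infty)$ such that $u$ extends holomorphically in $z=x+iy$ to $\{0\le y<\theta\chi(t)\}$. With $d=\theta\chi(t)-y$, the extension satisfies*
$$|u|\le Cd^{-3},\qquad \sup_{d=\epsilon}|u|\ge C^{-1}\epsilon^{-3}\quad\text{for all small }\epsilon. \tag{3.2}$$
*Moreover, there are $\epsilon_n\to0$, $t_n\to t_*\in J$ and points $z_n$ with $d(z_n,t_n)=0$ such that $\epsilon_n^3u(z_n+\epsilon_n\zeta,\,t_n+\epsilon_n^4\tau)$ converges, locally with all derivatives on $\mathbb H\times\mathbb R$, to a function $U$ with*
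$$U_\tau=-U''''-(U^2)',\qquad |U|\le C|\operatorname{Im}\zeta|^{-3},\qquad U(\cdot,0)\not\equiv0. \tag{3.3}$$

The proof is in Appendix A. We call $U$ a *blow-up limit* at $t_*$. Since $J$ is arbitrary, such times $t_*$ are dense. The function $U$ and its derivatives decay as $\operatorname{Im}\zeta\to-\infty$, so constants of integration in $\zeta$ will always vanish.

In view of this scaling, we give $\partial^ku$ the *weight* $3+k$, and add weights under multiplication. The *top part* of a differential polynomial is the sum of its terms of highest weight. If a differential polynomial with analytic time-dependent coefficients vanishes on $u$, then its top part at $t_*$ vanishes on $U$.

A *relation of type $j$* is an identity $P[u]=0$ on an open time interval $J_0$, where $P$ is a combination of polynomial library terms with real analytic coefficients in $t$ and top part
$$\partial^e\big[(u^j)'''-\gamma(t)\,u^{j+1}\big],\qquad e\in\{0,1,2\}, \tag{3.4}$$
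with $\gamma$ nowhere zero. Every blow-up limit in $J_0$ then satisfies
$$(U^j)'''=\gamma(t_*)\,U^{j+1}. \tag{3.5}$$

Suppose $a\xi^{-3}$ solves (3.5), with $a\neq0$. The linearization of (3.5) at this solution sends $\xi^{r-3}$ to $ja^{j-1}\Pi_j(r)\,\xi^{r-3j-3}$, where
$$\Pi_j(r)=(r-3j)(r-3j-1)(r-3j-2)+(3j+1)(3j+2)(3j+3). \tag{3.6}$$
This cubic has exactly one real root, $r=-1$. Its other two roots have real part $(9j+4)/2$. In the same way, $\Gamma=60\xi^{-3}$ is a steady solution of the PDE in (3.3), and the linearization of its right-hand side at $\Gamma$ sends $\xi^{r-3}$ to
$$-(r-6)\,\Pi_1(r)\,\xi^{r-7}. \tag{3.7}$$
For $j\ge2$, the polynomials in (3.6) and (3.7) share only the root $-1$, which corresponds to translation. This mismatch drives the second of the next two lemmas.

**Lemma 3.2.** *A solution of (3.1) that satisfies a relation of type $1$ is a traveling wave.*

**Lemma 3.3.** *A solution of (3.1) that satisfies a relation of type $j\ge2$ is a traveling wave.*

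Lemma 3.2 is proved in Appendix B, and Lemma 3.3 in Appendices C and D.

**Theorem 1.** *Let $u$ solve (2.1) on $\mathbb T\times(0,T)$ with constant coefficients, and let $\Theta$ be a library as in Section 2. Exactly one of the following holds.*

*(i) The solution is a traveling wave.*

*(ii) The matrix $\boldsymbol\Sigma(t)$ is positive definite for all $t$ outside a discrete subset of $(0,T)$.*

*In case (ii), any coefficient path with $u_t=\mathbf w(t)\cdot\Theta[u]$ equals $\mathbf w^\star$ outside that discrete set.*

*Proof.* The function $\det\boldsymbol\Sigma(t)$ is analytic. If (ii) fails, it vanishes identically. Cramer's rule then gives a nonzero real analytic vector $\mathbf v(t)$ with $\mathbf v(t)\cdot\Theta[u]=0$. Choose an open interval $J_0$ on which each entry of $\mathbf v$ is identically zero or nowhere zero. We may assume that $u$ is nonconstant. Let $U$ be a blow-up limit in $J_0$.

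First we show that no trigonometric term occurs. Write these terms as derivatives of $e^{\pm i\omega u}$, and let $\omega$ be the largest frequency present. Choose $\zeta$ with $\operatorname{Im}U(\zeta,0)\ne0$ and $U'(\zeta,0)\ne0$. At $(z_n+\epsilon_n\zeta,t_n)$ we have $|\operatorname{Im}u|\asymp\epsilon_n^{-3}$, $|u'|\asymp\epsilon_n^{-4}$ and $\partial^ku=O(\epsilon_n^{-3-k})$. Hence
$$\partial^ke^{\pm i\omega u}=(1+o(1))(\pm i\omega u')^ke^{\pm i\omega u}.$$
Both signs occur, because $\mathbf v$ is real. Take the sign for which the exponential is large, and the largest $k$ present. That term dominates all the others, which is impossible.

The relation is therefore polynomial. The term $\partial^k(u^j)$ has weight $3j+k$ and $k\le5$, so the top part has at most two terms. A single term would give $\partial^k(U^j)=0$, and so $U=0$. Two terms give a multiple of (3.4). Lemmas 3.2 and 3.3 now show that $u$ is a traveling wave.

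For the last claim, $(\mathbf w(t)-\mathbf w^\star)\cdot\Theta[u]=0$, so $\mathbf w(t)=\mathbf w^\star$ whenever $\boldsymbol\Sigma(t)$ is invertible. ∎

## 4. Online WSINDy

Theorem 1 permits isolated singular times. We therefore replace the bound on each individual matrix, assumed in [13], by the weaker condition of persistent excitation from adaptive control [1].

### 4.1. Persistent Excitation

**Theorem 2.** *Fix $L$, a library $\Theta$, a compact set $\mathcal K$ of admissible coefficients, and $B,T,\eta>0$. There are $\kappa,\varepsilon_0>0$ with the following property. Let $u$ solve (2.1) on $[s-1,s+T]$ with $|u|\le B$, and let the coefficients lie in $\mathcal K$ and have Lipschitz constant at most $\varepsilon_0$. If $\operatorname{def}(t)\ge\eta$ for some $t\in[s,s+T]$, then*
$$\int_s^{s+T}\boldsymbol\Sigma(t)\,dt\succeq\kappa\mathbf I. \tag{4.1}$$

*Proof.* Take $s=0$ and suppose the claim fails. Then there are such solutions $u_n$, whose coefficients have Lipschitz constants tending to zero, and unit vectors $\mathbf v_n$ with
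$$\int_0^T\|\mathbf v_n\cdot\Theta[u_n]\|_{L^2}^2\,dt\to0.$$
Lemma A.1 and Cauchy's estimates bound all spatial derivatives of $u_n$ on $[-1/2,T]$. The equation then bounds their first time derivatives.

Along a subsequence, $u_n$, $\partial_tu_n$ and their spatial derivatives converge uniformly. The limit $u$ solves (2.1) with constant admissible coefficients, and $\mathbf v\cdot\Theta[u]=0$ on $[0,T]$ for a unit vector $\mathbf v$. By Theorem 1, $u_t+cu_x=0$ for some $c$. Thus $\partial_tu_n+c\,\partial_xu_n\to0$ uniformly on $[0,T]$, contradicting the lower bound on the defect. ∎

**Corollary 4.1.** *For a bounded solution of (2.1) on $[0,\infty)$ with constant coefficients, the following are equivalent.*

*(i) Its $\omega$-limit set contains no traveling-wave profile.*

*(ii) $\liminf_{t\to\infty}\operatorname{def}(t)>0$.*

*(iii) For some $T,\kappa>0$, (4.1) holds for all large $s$.*

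*Proof.* Assume (i), and suppose $\operatorname{def}(t_n)\to0$ with $t_n\to\infty$. A subsequence of $u(\cdot,t_n)$ converges smoothly to a profile $\varphi$, which is nonconstant by (i). The minimizing speeds are then bounded, so $\varphi$ is a traveling-wave profile. This contradiction proves (ii). Theorem 2 shows that (ii) implies (iii).

If (i) fails, time translates of $u$ converge on $[0,T]$ to a traveling wave. The Gram matrices of that wave have a common null vector, so (iii) fails. ∎

### 4.2. Support Recovery and Tracking

Let $\psi\ge0$ be a smooth test function of integral one, supported in $[-h,h]\times[0,h]$. Take $Q$ equally spaced query points $x_q$, and times $t_n=1+n\Delta t$. The exact weak-form system at step $n$ is
$$\overline{\mathbf G}^{(n)}_{q,i}=Q^{-1/2}(\psi*\Theta_i[u])(x_q,t_n),\qquad \overline{\mathbf b}^{(n)}_q=Q^{-1/2}(\partial_t\psi*u)(x_q,t_n).$$
It uses only the last $h$ units of time. The algorithm receives approximations $\mathbf G^{(n)},\mathbf b^{(n)}$, which contain noise and quadrature error. It performs the update of [13] with fixed parameters:
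$$\mathbf z^{(n)}=\widehat{\mathbf w}^{(n)}-\alpha(\mathbf G^{(n)})^T\big(\mathbf G^{(n)}\widehat{\mathbf w}^{(n)}-\mathbf b^{(n)}\big),\qquad \widehat{\mathbf w}^{(n+1)}=H_\lambda(\mathbf z^{(n)}). \tag{4.2}$$
Here $H_\lambda$ sets entries of modulus less than $\lambda$ to zero. Batch and sequential forms of hard thresholding are studied in [2, 14].

**Theorem 3.** *Fix $L,\Theta,\mathcal K,B,T,\eta$ as in Theorem 2. There are $h_0,\alpha_0,C_1>0$ with the following property. Let $h,\Delta t,1/Q\le h_0$ and $0<\alpha\le\alpha_0$, and put $\Lambda=C_1/(\alpha\Delta t^2)$. Assume that:*

*(a) $u$ solves (2.1) on $[0,\infty)$ with $|u|\le B$ and coefficients in $\mathcal K$, and every interval of length $T$ in $[1,\infty)$ contains a time with $\operatorname{def}\ge\eta$;*

*(b) $\mathbf w^\star(t)$ is $\varepsilon$-Lipschitz and has a fixed support $S^\star$, on which its entries have modulus at least $w_{\min}$;*

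*(c) $\|\mathbf G^{(n)}-\overline{\mathbf G}^{(n)}\|_2+\|\mathbf b^{(n)}-\overline{\mathbf b}^{(n)}\|_2\le\varepsilon$ for all $n$;*

*(d) $\Lambda\varepsilon\le\lambda$ and $0<\lambda\le w_{\min}/\Lambda$.*

*Then, from any initial guess, $\operatorname{supp}\widehat{\mathbf w}^{(n)}=S^\star$ for all but finitely many $n$, and*
$$\limsup_{n\to\infty}\|\widehat{\mathbf w}^{(n)}-\mathbf w^\star(t_n)\|_2\le\Lambda\varepsilon.$$

*Proof.* Take $h_0,\alpha_0\le1/2$. By (d), $\varepsilon\le w_{\min}/\Lambda^2$, so a large $C_1$ makes $\varepsilon$ as small as needed below.

The functions $\Theta_i[u]$ are uniformly bounded and Lipschitz for $t\ge1/2$. For small $\alpha_0$, the matrices $\mathbf M_n=\alpha(\mathbf G^{(n)})^T\mathbf G^{(n)}$ therefore satisfy $0\preceq\mathbf M_n\preceq\mathbf I$. Put $N=\lceil T/\Delta t\rceil$. Comparing Riemann sums with (4.1), for small $h_0$ and $\varepsilon$, gives
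$$\sum_{n=m}^{m+N-1}\mathbf M_n\succeq\kappa_1\mathbf I,\qquad\kappa_1=\frac{\alpha\kappa}{4L\Delta t}.$$

We claim that the resulting contraction survives thresholding. Let $\mathbf P_n$ be arbitrary coordinate projections, and let $\mathbf x_{n+1}=\mathbf P_n(\mathbf I-\mathbf M_n)\mathbf x_n$. Write $\mathbf x_n-\mathbf x_{n+1}=\mathbf M_n\mathbf x_n+\mathbf y_n$, where $\mathbf y_n$ is the part removed by $\mathbf P_n$. Summing over one block of $N$ steps,
$$D:=\|\mathbf x_m\|^2-\|\mathbf x_{m+N}\|^2\ge\sum_n\big(\mathbf x_n^T\mathbf M_n\mathbf x_n+\|\mathbf y_n\|^2\big).$$
Within the block, $\|\mathbf x_n-\mathbf x_m\|^2\le2ND$. Hence
$$\kappa_1\|\mathbf x_m\|^2\le\sum_n\mathbf x_m^T\mathbf M_n\mathbf x_m\le2D+4N^2D.$$
Each block thus contracts by the factor $\bar\rho=1-\kappa_1/(12N^2)$.

Let $\mathbf e_n=\widehat{\mathbf w}^{(n)}-\mathbf w^\star(t_n)$. By (b) and (c),
$$\mathbf z^{(n)}-\mathbf w^\star(t_{n+1})=(\mathbf I-\mathbf M_n)\mathbf e_n+\mathbf r_n,\qquad\|\mathbf r_n\|\le C\varepsilon.$$
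Let $\mathbf P_n$ remove the thresholded coordinates outside $S^\star$. Then
$$\mathbf e_{n+1}=\mathbf P_n\big[(\mathbf I-\mathbf M_n)\mathbf e_n+\mathbf r_n\big]+\mathbf f_n,$$
where $\mathbf f_n$ accounts for thresholding inside $S^\star$ and $\|\mathbf f_n\|\le\sqrt5\lambda$. Consequently
$$\limsup\|\mathbf e_n\|\le\frac N{1-\bar\rho}\limsup\big(\|\mathbf r_n\|+\|\mathbf f_n\|\big),\qquad \frac N{1-\bar\rho}\le\frac C{\alpha\Delta t^2}. \tag{4.3}$$

For large $C_1$, (d) and (4.3) imply that eventually every entry of $\mathbf z^{(n)}$ in $S^\star$ has modulus greater than $w_{\min}/2\ge\lambda$. From then on $\mathbf f_n=0$, and (4.3) improves to $\limsup\|\mathbf e_n\|\le\Lambda\varepsilon/2\le\lambda/2$. An entry of $\widehat{\mathbf w}^{(n)}$ outside $S^\star$ is either zero or of modulus at least $\lambda$, so it is eventually zero. ∎

**Remark 4.1.** For constant coefficients and fixed $\psi$, the trapezoidal error decays faster than any power of the grid spacing. Conditions (c) and (d) can therefore be met on a fine enough grid with small enough bounded noise. The theorem does not cover unbounded noise, or the adaptive choices of $\alpha$ and $\lambda$ in [13].

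## 5. Examples

### 5.1. Kuramoto–Sivashinsky

The experiments in [13] use the 21 distinct terms $\partial^k(u^j)$ with $k,j\le4$, which form a library in our sense. Solutions of KS are bounded on every periodic domain [5], so Corollary 4.1 applies to all of them. After a transient, hypothesis (a) of Theorem 3 holds for every solution attracted to a compact invariant set that contains no traveling wave. That set may be a periodic orbit, a torus or a chaotic attractor.

### 5.2. Viscous Burgers

Theorem 1 is not a general property of dissipative equations. For $0<a<1$, the periodic function
$$u=-\partial_x\log(1+ae^{-t}\cos x)$$
solves $u_t=u_{xx}-(u^2)_x$ and is not a traveling wave. The argument $f$ of the logarithm satisfies $f'''+f'=0$, which gives
$$u_{xx}-\tfrac32(u^2)_x+u^3+u=0.$$
The same function therefore solves the reaction–diffusion equation $u_t=\frac13u_{xx}-\frac23(u+u^3)$. Both models lie in the 21-term library, and no method can distinguish them from these data.

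## 6. Conclusions

For the periodic KS equation and weak-form libraries of order at most five, traveling waves account for every persistent loss of rank. This replaces an assumption on the library matrix by a condition on the dynamics, and yields exact support recovery for the online iteration under the hypotheses of Theorem 3.

Several questions remain open. From order six on, three or more terms can share a weight, and our exponent comparison no longer suffices. The constant $\kappa$ comes from compactness and is not effective. Our results also do not cover the multidimensional wave equations considered in [13].

## Appendix A. Complex Singularities and Proof of Lemma 3.1

Write $\|f\|_y=\sup_{|\operatorname{Im}z|\le y}|f(z)|$. The following smoothing estimate is of a standard type; compare [9].

**Lemma A.1.** *Let the coefficients of (2.1) stay in a compact admissible set. There are $c_0,C_0>0$ such that $\|u(t)\|_y\le M$ implies*
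$$\|u(t+\tau)\|_{y+\tau^{1/4}}\le C_0M\qquad\text{for }0<\tau\le c_0\min\{1,M^{-4/3}\}.$$
*If the coefficients are constant, $u$ is jointly real analytic.*

*Proof.* The linear propagator over a time $\tau\le1$ is convolution with $\tau^{-1/4}K(\tau^{-1/4}x)$. Here $\widehat K$ is the exponential of a quartic with bounded coefficients and a uniformly negative leading coefficient. The functions $K(\cdot+iy')$ with $|y'|\le1$ are thus bounded in the Schwartz class. So the propagator maps $\|\cdot\|_y$ to $\|\cdot\|_{y+\tau^{1/4}}$ with norm at most $C$, and its spatial derivative does so with norm at most $C\tau^{-1/4}$.

We have $\tau^{1/4}\le\sigma^{1/4}+(\tau-\sigma)^{1/4}$ for $0\le\sigma\le\tau$. Hence, once $\tau^{3/4}M$ is small, the Duhamel map is a contraction on the ball of radius $2CM$ for the norm $\sup_\tau\|u(t+\tau)\|_{y+\tau^{1/4}}$. Its fixed point is $u$. For constant coefficients the same estimates hold in the sector $|\arg\tau|\le\pi/4$, and the iterates are holomorphic in $(z,\tau)$. ∎

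**Lemma A.2.** *Let $U\in C^1(\mathbb H\times\mathbb R)$ be holomorphic in $\zeta$, with $|U|\le C|\operatorname{Im}\zeta|^{-3}$. If $U_\tau+b(U^2)'=0$ for a real $b\ne0$, then $U=0$.*

*Proof.* Let $U_0=U(\zeta_0,\tau_0)$. Along the line $\zeta_0+2bU_0(\tau-\tau_0)$, the difference $f=U-U_0$ satisfies $df/d\tau=-2bU'f$. So $U=U_0$ for as long as the line stays in $\mathbb H$. If $U_0$ were not real, the imaginary part of the line would tend to $-\infty$ in one direction of time, contradicting decay. Thus $U$ is real valued. It is then constant in $\zeta$, and so zero. ∎

**Proof of Lemma 3.1.** Let $D_\theta=\{0\le y<\theta\chi(t)\}$. Let $\theta^*$ be the supremum of those $\theta$ for which $u$ has a bounded extension to $D_\theta$, holomorphic in $z$. Lemma A.1 gives $\theta^*>0$. The extensions solve (3.1), because its time-integrated form continues analytically in $z$. For $\theta<\theta^*$, put
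$$N(\theta)=\sup_{D_\theta}(\theta\chi(t)-y)^3|u|.$$
A nonzero Fourier mode of $u(\cdot,t_c)$ gives $N(\theta)\ge c_1e^{c_1\theta}$ for $1<\theta<\theta^*$, with $c_1>0$.

*Upper bound.* Suppose $N$ is unbounded. Then there are $\theta_n\uparrow\theta^*$ for which $N_n=N(\theta_n)$ satisfies $N_n/(1+\theta_n)^4\to\infty$. In this paragraph let $d=\theta_n\chi(t)-y$. Choose a point $(x_n+iy_n,t_n)$ at which $d=\ell_n$, $|u|=\mu_n$ and $\ell_n^3\mu_n\ge N_n/2$. Since $\ell_n\le\theta_n$,
$$\mu_n/(1+\theta_n)\to\infty,\qquad |u|\le2\mu_n(\ell_n/d)^3\ \text{ on }D_{\theta_n}.$$
At time $t_n$ we have $|u|\le16\mu_n$ at height $y_n+\ell_n/2$, and $|u|\le C$ on the real axis. The three-lines theorem gives $\frac12\ell_n\log(\mu_n/C)\le y_n\log16$. Hence $y_n/\ell_n\to\infty$. Set
$$U_n(\zeta,\tau)=\mu_n^{-1}u\big(x_n+i(y_n+\ell_n)+\ell_n\zeta,\ t_n+\ell_n\tau/\mu_n\big).$$
In these variables $d/\ell_n=-\operatorname{Im}\zeta+O(\theta_n|\tau|/\mu_n)$. The functions $U_n$ are therefore defined and uniformly bounded on each compact subset of $\mathbb H\times\mathbb R$ for large $n$. They satisfy $|U_n(-i,0)|=1$ and
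$$\partial_\tau U_n+(U_n^2)'=\sum_{k=1}^4a_k\,\mu_n^{-1}\ell_n^{1-k}\,\partial^kU_n.$$
The coefficients on the right are at most $C\ell_n^{4-k}/N_n$, which tends to zero. By Cauchy's estimates and Arzelà–Ascoli, a subsequence converges to a nonzero function satisfying the hypotheses of Lemma A.2. This is a contradiction.

So $N$ is bounded. It follows that $\theta:=\theta^*$ is finite and that $|u|\le Cd^{-3}$ on $D_\theta$.

*Lower bound.* Suppose $\sup_{d=\epsilon}|u|\le c_2\epsilon^{-3}$ for a small constant $c_2$ and some sufficiently small $\epsilon$. Given $t\in J$, put $t'=t-(3\epsilon)^4$ and $y'=\max\{0,\theta\chi(t')-\epsilon\}$. Reflection and the maximum principle give $\|u(t')\|_{y'}\le c_2\epsilon^{-3}$.

For small $c_2$, Lemma A.1 applies with $\tau=(3\epsilon)^4$. It bounds $u(t)$ up to the height
$$y'+3\epsilon\ge\theta\chi(t)+\epsilon\ge(\theta+\epsilon)\chi(t).$$
This contradicts the definition of $\theta^*$ and proves (3.2).

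*The limit.* Choose points with $d=\epsilon_n\to0$ and $|u|\ge\epsilon_n^{-3}/(2C)$. Let $t_n$ be their times, and let $z_n$ lie a distance $\epsilon_n$ above them. By Lemma A.1 these points stay a fixed distance from the real axis. The rescaled functions are locally bounded by (3.2). Cauchy's estimates and the equation bound their derivatives, and a subsequence converges to a solution of (3.3). ∎

## Appendix B. Proof of Lemma 3.2

Assume that $u$ is nonconstant. For $j=1$, equations (3.3) and (3.5) give $U_\tau+(1+\gamma(t_*))(U^2)'=0$. Lemma A.2 forces $\gamma(t_*)=-1$. The times $t_*$ are dense, so $\gamma\equiv-1$, and every blow-up limit satisfies
$$U'''=-U^2. \tag{B.1}$$

The relation has weight at most $8$, so it contains no cubic terms. It reads
$$p_1(\partial)u+p_2(\partial)u^2+p_0=0,$$
where $p_1$ and $p_2$ are monic of degrees $e+3$ and $e$. Eliminating $u^2$ from (3.1) gives $p_2(\partial)u_t=(p_2A+zp_1)(\partial)u$, in which the terms of degree $e+4$ cancel.

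Choose $c(t)$ so that $q=p_2A+zp_1+czp_2$ has no term in $z^{e+1}$. Then $w=u_t+cu'$ satisfies
$$p_2(\partial)w=q(\partial)u,\qquad w_t=A(\partial)w-2(uw)'+\dot c\,u'. \tag{B.2}$$

*The polynomial $q$ vanishes.* Suppose not. Since $q(0)=0$ and $e\le2$, its degree is $e+s$ with $s\in\{-1,0,2,3\}$. Apply Lemma 3.1 on an interval where its leading coefficient does not vanish.

Cauchy's estimates give $\partial^ku=O(d^{-3-k})$. Integrating the first equation in (B.2) upward from the real axis gives $w=O(d^{-3-s})$. In particular $u_t=w-cu'=O(d^{-6})$. Differentiating that same equation in time gives
$$p_2(\partial)w_t=q(\partial)u_t+\dot q(\partial)u-\dot p_2(\partial)w=O(d^{-6-e-s}),$$
and a second integration gives $w_t=O(d^{-6-s})$.

Along a subsequence, $\epsilon_n^{3+s}w(z_n+\epsilon_n\zeta,t_n)$ converges to a decaying function. After dividing by the leading coefficient of $q$, the limit $W$ equals $\partial^sU$ if $s\ge0$, and satisfies $W'=U$ if $s=-1$. Multiply the second equation in (B.2) by $\epsilon_n^{7+s}$, pass to the limit and integrate once. This gives
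$$W'''+2UW=0. \tag{B.3}$$

By (B.1), the left side of (B.3) equals $U^2$, $-2(U')^2$ or $-6U'U''$ for $s=0,2,3$, respectively. Each case forces $U=0$.

For $s=-1$, integrating (B.3) gives $W''=-W^2$, and then $U^2=-\frac23W^3$. Hence
$$U'''=-(W^2)''=-2U^2+2W^3=-5U^2,$$
and (B.1) again forces $U=0$. All cases contradict (3.3), so $q=0$.

*The function $w$ vanishes.* Now $p_2(\partial)w=0$, and $w$ is real, periodic and of mean zero. Suppose $w\neq0$ on some time interval. Then $p_2=z^2+k^2$ for a fixed nonzero wavenumber $k$, and $w$ is a nonconstant element of $E=\operatorname{span}\{1,\cos kx,\sin kx\}$.

The second equation in (B.2) gives $(2w-\dot c)u\in E$. So $u$ is a nonconstant quotient of two elements of $E$, and it has a pole at a zero of $2w-\dot c$. This zero is nonreal. It is simple, because it and its conjugate are the only two zeros in a period of $\cos kx$. Then $u''''$ has a pole of order five that no other term of (3.1) can cancel. Therefore $w=0$, and $u$ is a traveling wave. ∎

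## Appendix C. Blow-up Limits for Relations of Type $j\ge2$

**Lemma C.1.** *If a nonconstant solution satisfies a relation of type $j\ge2$, then every blow-up limit in $J_0$ has the form $U(\zeta,0)=60(\zeta-\zeta_0)^{-3}$. In particular, $\gamma$ is the constant for which $\Gamma$ solves (3.5).*

*Proof.* Put $p=U'/U$, $s=U''/U$ and $g=\gamma(t_*)/j\neq0$. Give $(p,s,U)$ the weights $(1,2,3)$. By (3.5), differentiation in $\zeta$ is the polynomial vector field $X$ with
$$Xp=s-p^2,\qquad Xs=gU-(3j-2)ps-(j-1)(j-2)p^3,\qquad XU=pU.$$
By (3.3), $U_\tau/U$ is the polynomial $h=-(X+p)^41-2pU$. Differentiating (3.5) in $\tau$ shows that the weighted homogeneous polynomial
$$\mathcal E=(X+jp)^3h-(j+1)gUh$$
vanishes along the solution.

Consider the ideal generated by all weighted homogeneous polynomials that vanish along $\zeta\mapsto(p,s,U)$ at $\tau=0$. It is prime and stable under $X$. Its zero set $Z\subset\mathbb C^3$ is an irreducible, $X$-invariant weighted cone on which $\mathcal E=0$ and $U\not\equiv0$. The slice $Z_0=Z\cap\{U=0\}$ is also $X$-invariant, and has dimension $\dim Z-1$.

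Take an orbit of $X$ in $Z_0$, and put $V=\exp\int p$. The equations for $X$ say that $(V^j)'''=0$. The equation $\mathcal E=0$ says that $(V^{j-1}V'''')'''=0$. Thus $V^j$ and $V^{j-1}V''''$ are polynomials of degree at most two.

At a root of $V^j$ of multiplicity $\mu\in\{1,2\}$, the rational function $V''''/V$ has a fourth-order pole with coefficient $\prod_{i=0}^3(\mu/j-i)$. This coefficient must vanish, so $\mu=j=2$. Hence $V$ is constant, or $j=2$ and $V$ is linear. We conclude that $Z_0=\{0\}$ for $j\ge3$, and $Z_0\subset\{s=0\}$ for $j=2$.

Suppose $j=2$ and $\dim Z=2$. Then $Z=\{f=0\}$ for an irreducible weighted homogeneous factor $f$ of $\mathcal E$, and $f(p,s,0)$ is a nonzero multiple of a power $s^n$ with $n\ge1$. On $U=0$ we compute
$$h=3s^2-12p^2s,\qquad (X+2p)(p^as)=-(a+2)p^{a+1}s+O(s^2).$$
Therefore $\mathcal E(p,s,0)=1440\,p^5s+O(s^2)$, which forces $n=1$. So $f$ has weight two and is a multiple of $s$. This gives $U''=0$, which contradicts (3.3).

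Thus $\dim Z=1$ in all cases, and $p^3/U$ is constant. Since $U$ is nonconstant, integration gives $U(\zeta,0)=a\xi^{-3}$ with $\xi=\zeta-\zeta_0$ and $a\ne0$. Then $U_\tau=6a(a-60)\xi^{-7}$ solves the linearization of (3.5). Since $\Pi_j(-4)\ne0$, we get $a=60$. The claim about $\gamma$ follows because the times $t_*$ are dense. ∎

## Appendix D. Proof of Lemma 3.3

Assume that $u$ is nonconstant. We show that $u$ lies on an algebraic curve at each time, and then that $u_t+cu_x$ has no poles on that curve.

Let $\Bbbk$ be the fraction field of the complex-valued real analytic functions on $J_0$. Let $\mathcal A=\Bbbk[u_0,u_1,\dots]$, where $u_i$ stands for $\partial^iu$. This ring has two commuting derivations. The first, $\partial$, is $\Bbbk$-linear with $\partial u_i=u_{i+1}$. The second, $\delta$, acts as $d/dt$ on $\Bbbk$, with $\delta u_i=\partial^iF$.

Let $I\subset\mathcal A$ be the ideal of polynomials that vanish on $u$. It is prime by analyticity, it is stable under both derivations, and it contains $P$. Let $K$ be the fraction field of $\mathcal A/I$. Its elements are meromorphic functions on $\mathbb T\times J_0$.

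Let $I_0$ be the ideal spanned by the top parts of elements of $I$. It is stable under $\partial$ and under the $\Bbbk$-linear derivation $\delta_0$ with $\delta_0u_i=\partial^i(-u_4-2u_0u_1)$. By Lemma C.1, and since the times $t_*$ are dense, $I_0$ vanishes on $\Gamma=60\xi^{-3}$.

### D.1. A lemma on linear operators

Let $\mathbb L=\Bbbk((\xi))$, with $\partial=d/d\xi$. For a nonzero operator $M=\sum m_i\partial^i\in\mathbb L[\partial]$, put $\nu(M)=\max_i(i-\operatorname{ord}m_i)$. Its *indicial polynomial* is defined by
$$M\xi^{r-3}=\operatorname{ind}_M(r)\,\xi^{r-3-\nu(M)}+\text{higher powers}.$$
Composition gives $\operatorname{ind}_{HM}(r)=\operatorname{ind}_H(r-\nu(M))\operatorname{ind}_M(r)$.

At any series $\phi=60\xi^{-3}+\cdots$, the linearization of $P$ has indicial polynomial proportional to
$$\Pi(r)=\Pi_j(r)\prod_{i=0}^{e-1}(r-3j-3-i).$$
The next proof uses the standard Newton polygon filtration of $\mathbb L[\partial]$; see [20].

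**Lemma D.1.** *Let $\delta$ be a derivation of $\mathbb L$ that commutes with $\partial$ and lowers orders by at most one. Let $\phi=60\xi^{-3}+\cdots$, and let*
$$\mathcal F=-\partial^4+\sum_{i\le3}a_i\partial^i-2\,\partial\circ\phi,\qquad a_i\in\mathbb C.$$
*Let $\mathcal J\subset\mathbb L[\partial]$ be a left ideal stable under $M\mapsto M^\delta+M\mathcal F$, where $M^\delta=\sum(\delta m_i)\partial^i$. If $\mathcal J$ contains an operator with indicial polynomial $\Pi$, then $\dim_{\mathbb L}\mathbb L[\partial]/\mathcal J\le1$.*

*Proof.* Let $M$ be the monic generator of $\mathcal J$, of order $n$, and put $\mu=\operatorname{ind}_M$. Then $\mu$ divides $\Pi$. By (3.7), applied to $M^\delta+M\mathcal F\in\mathcal J$, it also divides
$$\mu(r-4)\,(r-6)\,\Pi_1(r).$$
The roots of $\Pi$ are $-1$, a nonreal pair with real part at least $11$, and possibly $3j+3$ and $3j+4$. No two of them differ by $4$. Only the simple root $-1$ is also a root of $(r-6)\Pi_1(r)$. Hence $\deg\mu\le1$.

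It remains to show that $\deg\mu=n$. This holds if $\operatorname{ord}m_i\ge i-n$ for every $i$. Suppose instead that
$$\sigma=\max_{i<n}\frac{-\operatorname{ord}m_i}{n-i}>1.$$
Give $\xi^a\partial^b$ the degree $\sigma b-a$. Taking a commutator lowers total degree by at least $\sigma-1$. Leading forms therefore multiply as commuting polynomials in $\Bbbk[\xi^{\pm1},\zeta]$, where $\zeta$ stands for $\partial$. The leading form $m(\xi,\zeta)$ of $M$ has degree $\sigma n$, and it differs from $\zeta^n$.

Consider $M^\delta+[M,\mathcal F]\in\mathcal J$. The commutator $[\partial^4,M]$ has degree $\sigma(n+3)+1$ and leading form $4\zeta^3m_\xi$. The terms of $\mathcal F$ other than $-\partial^4$ have degree less than $4\sigma$, and $M^\delta$ has degree at most $\sigma n+1$. They do not affect this leading form, so $m$ divides $\zeta^3m_\xi$.

Euler's identity gives $\xi m_\xi=\sigma(\zeta m_\zeta-nm)$. Thus $m(1,\zeta)$ divides $\zeta^4m_\zeta(1,\zeta)$. Comparing multiplicities shows that all its roots are zero. Then $m=\zeta^n$, a contradiction. ∎

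For $R\in\mathcal A$, write $R'=\sum_i(\partial R/\partial u_i)\,\partial^i$ for its linearization. The chain rule gives
$$(\partial R)'=\partial\circ R',\qquad (\delta R)'=(R')^\delta+R'F'. \tag{D.1}$$
Consequently, the linearizations of an ideal stable under both derivations, evaluated at a Laurent series solution, span a left ideal with the stability required in Lemma D.1.

### D.2. The solution lies on a curve

Let $\gamma_i=\partial^i\Gamma|_{\xi=1}$, so that $\gamma_0=60$ and $\gamma_1=-180$. Apply Lemma D.1 to $I_0$ at $\Gamma$, with $\delta=0$ on $\mathbb L$ and all $a_i=0$. By homogeneity, the differentials of elements of $I_0$ at the point $(\gamma_i)$ span a subspace of codimension at most one in $\bigoplus_i\Bbbk\,du_i$. They annihilate the vector $(\gamma_{i+1})_{i\ge0}$, whose first entry is nonzero. Together with $du_0$, they therefore span the whole space.

Introduce coordinates near the pole by
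$$u_0=60\eta^{-3},\qquad u_i=\eta^{-3-i}(\gamma_i+z_i)\quad(i\ge1).$$
Put $\mathcal B=\Bbbk[\eta,z_1,z_2,\dots]$ and $\widetilde I=\mathcal B\cap I\mathcal B[\eta^{-1}]$. Multiplying $\eta$ by a cube root of unity, with the $u_i$ fixed, preserves both $\mathcal B$ and $\widetilde I$. Decomposing under this action shows that $\widetilde I$ is spanned by the elements $\eta^aR$, where $R\in I$ has weight at most $a$.

Hence $\widetilde I$ lies in the maximal ideal $\mathfrak m=(\eta,z_1,z_2,\dots)$. Modulo $\eta$, it is generated by the elements of $I_0$ evaluated at $(60,\gamma_1+z_1,\dots)$.

Let $\mathcal O=(\mathcal B/\widetilde I)_{\mathfrak m}$. By the definition of $\widetilde I$, $\eta$ is not a zero divisor in $\mathcal O$. The top part (3.4) and its derivatives express every $z_i$ with $i\ge e+3$ in terms of earlier ones, modulo $\eta$. So the local ring $\mathcal O/\eta\mathcal O$ is Noetherian. Its cotangent space is zero by the first paragraph, and Nakayama's lemma gives $\mathcal O/\eta\mathcal O=\Bbbk$. The $\eta$-adic completion of $\mathcal O$ is therefore $\Bbbk[[\eta]]$.

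The derivations $\eta\partial$ and $\eta^4\delta$ preserve $\mathcal B$ and $\widetilde I$. So $\partial$ and $\delta$ extend to commuting continuous derivations of $\Bbbk((\eta))$. We have $\partial\eta=1-z_1/180=1+O(\eta)$, so there is a parameter $\xi=\eta+O(\eta^2)$ with $\partial\xi=1$. Since $\partial(\delta\xi)=0$, we have $\delta\xi=-c$ for some $c\in\Bbbk$.

We have constructed a homomorphism
$$\mathcal A/I\longrightarrow\mathbb L,\qquad u_0\longmapsto\phi=60\xi^{-3}+\cdots, \tag{D.2}$$
that respects both derivations. On $\mathbb L$, the derivation $\delta$ is coefficientwise time differentiation minus $c\,\partial$.

Now apply Lemma D.1 again, to $I$ at $\phi$. It shows that the module of Kähler differentials of $\mathcal A/I$ over $\Bbbk$ has fiber dimension at most one at the point (D.2).

The polynomial $P$ is linear in its highest derivative, with coefficient a nonzero polynomial in $u_0$. That coefficient does not vanish at $\phi$. Inverting it makes $\mathcal A/I$ a finitely generated domain. The generic rank of a finitely generated module is at most any fiber dimension, so $\operatorname{trdeg}_{\Bbbk}K\le1$.

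Since $\phi$ is transcendental over $\Bbbk$, equality holds and (D.2) is injective. Thus $K\subset\Bbbk((\xi))$, and $\overline K=K\otimes_\Bbbk\overline\Bbbk$ is the function field of a smooth projective curve over $\overline\Bbbk$.

### D.3. The curve moves by translation

We show that $w=\delta u+c\,\partial u$ has no poles on this curve. At a point with local parameter $\rho$, write
$$\partial=f\frac d{d\rho},\qquad \delta=\partial_t+g\frac d{d\rho},$$
where $\partial_t$ acts on the coefficients of series in $\overline\Bbbk((\rho))$.

*Points with $\operatorname{ord}f\le0$.* The series $\xi=\int d\rho/f$ has order $n=1-\operatorname{ord}f$, and $\delta\xi=-\tilde c$ for some $\tilde c\in\overline\Bbbk$. So $u$ is a series in $\xi^{1/n}$ that satisfies
$$\partial_tu-\tilde c\,u'=A(\partial)u-(u^2)'. \tag{D.3}$$
If its leading exponent is below $-3$, the term $(u^2)'$ cannot be cancelled. If that exponent lies in $(-3,0)$, the term $u''''$ cannot be cancelled. Hence $u$ either has nonnegative order or begins with $60\xi^{-3}$.

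Suppose $u$ has a noninteger exponent, and let $\beta$ be the smallest. The coefficient of $\xi^{\beta-4}$ in (D.3) gives $\beta(\beta-1)(\beta-2)(\beta-3)=0$ in the first case, and $(\beta-3)\Pi_1(\beta+3)=0$ in the second. Neither equation has a noninteger rational root. So $u\in\overline\Bbbk((\xi))$. Since $u$ and its derivatives generate $\overline K$, it follows that $n=1$. In particular, the vector field $\partial$ has no poles.

If $u$ is regular at the point, so is $w=F[u]+cu'$. Otherwise write
$$u=\xi^{-3}(60+b_1\xi+b_2\xi^2+b_3\xi^3+\cdots).$$
By (3.7), equation (D.3) determines $b_1$ and $b_2$ as complex constants that depend only on $A$. It also gives $\tilde c=2b_3+c_A$, where $c_A$ depends only on $A$. The relation $P[u]=0$ determines $b_3$, because $\Pi(1)\Pi(2)\Pi(3)\ne0$.

Thus $b_3$ is the same as for $\phi$, and $\tilde c=c$. The expansion of $w$ is then the coefficientwise time derivative of the expansion of $u$. The polar coefficients of $u$ are constant, so $w$ is regular.

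*Zeros of $\partial$.* A nonzero regular vector field on a projective curve has at most two zeros, counted with multiplicity. If $\partial$ had a double zero, the curve would be rational and $\partial$ would generate translations. Some $v\in\overline K$ would then satisfy $\partial v=1$. Averaging over Galois conjugates would give such an element of $K$. This is impossible, because elements of $K$ are periodic in $x$.

So every zero is simple: $f=k\rho+\cdots$ with $k\ne0$. Commutation of $\partial$ and $\delta$ gives
$$fg_\rho-gf_\rho=\partial_tf=O(\rho).$$
If $g$ had order $b\le0$, the left side would have order $b$. Hence $g=O(\rho)$.

It follows that $\delta$ does not increase pole orders at this point, while $\partial$ preserves them exactly. A pole of $u$ of order $a>0$ would give $(u^2)'$ a pole of order $2a$ that no other term of (3.1) can cancel. So $u$ and $w$ are regular here too.

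The function $w$ has no poles, so it lies in $\overline\Bbbk$. Thus $u_t+c(t)u_x$ is independent of $x$. It has mean zero by (3.1), and so it vanishes. Since $u$ is real and nonconstant, $c(t)$ is real wherever it is finite. Therefore $u$ is a traveling wave. ∎
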